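\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\hphi}{\widehat{\varphi}}

\begin{document}

\title{\bf Positive Decomposition of Stationary Kernels via Finite Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When is a stationary kernel the difference of two positive definite (PD) kernels?
According to a theorem of Liu, Huang, Chen and Suykens, exactly when its Fourier transform has finite total mass.
Their proof applies Bochner's theorem to each of the two kernels.
We give a direct proof that consists of one inequality on a finite grid and one Riemann sum.
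It does not use Bochner's theorem, which follows as a special case.
It also asks less of the two kernels: they must be bounded, but need not be stationary, continuous or measurable.
An example shows that the statement fails if boundedness is dropped too, and we give the criterion that holds in that case.
\end{abstract}

\section{Introduction}

Many similarity functions used in learning are symmetric without being positive definite (PD).
The usual setting for them is a reproducing kernel Kre\u{\i}n space (RKKS) \cite{ong}.
Such a space exists precisely when the kernel has a \emph{positive decomposition} $k=k_+-k_-$ into PD kernels \cite{schwartz}, so one would like a test for this property.

For a stationary kernel with Fourier transform $\mu$, Liu et al.\ \cite[Section 3.1]{liu} give the test $\|\mu\|<\infty$ and describe the Hilbert spaces of $k_\pm$.
The substantial direction is necessity.
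There they apply Bochner's theorem to $k_+$ and to $k_-$, and subtract the two measures.
All the work is thus inside Bochner's theorem, whose use also presupposes that $k_\pm$ are bounded, continuous and stationary.

Our observation is that these two measures never have to be constructed, since only a bound on their difference is wanted.
On a finite grid such a bound is given by the traces of two Gram matrices.
If we subtract \emph{before} refining the grid, the limit involves only $k$, and it is a Riemann sum.
The contributions are as follows.
\begin{itemize}
\item In Section~\ref{sec:main}, we obtain both parts of the theorem, with the sharp bound on $\|\mu\|$, assuming of $k_\pm$ only boundedness. The whole proof is Appendix~\ref{app:main}. It quotes no theorem about PD functions or reproducing kernels.
\item In Sections~\ref{sec:local} and~\ref{sec:ex}, we account for the remaining assumption. The statement printed in \cite{liu} puts no condition on $k_\pm$, and read that broadly it is false. We give a counterexample and the corrected criterion. The main proof does not depend on this material.
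\end{itemize}

\section{Preliminaries and Related Works}

This section fixes the conventions, lists the textbook facts we use, and describes earlier proofs.

\subsection{Reproducing kernels}

A kernel $K$ on $\R^d$ is PD if $\sum_{i,j}\overline{c_i}c_jK(x_i,x_j)\ge0$ for all finite families $x_i\in\R^d$ and $c_i\in\mathbb{C}$.
Its reproducing kernel Hilbert space (RKHS) is the Hilbert space of functions that contains every $K(\cdot,y)$ and in which $f(y)=\langle f,K(\cdot,y)\rangle$.
We use complex scalars. For a real kernel, the real RKHS consists of the real-valued members of this space.
Throughout, $k(x,y)=k(x-y)$ denotes a real, symmetric, stationary kernel.

\subsection{Fourier transform and signed measures}

For $\varphi\in C_c^\infty(\R^d)$, the function $\hphi(z)=(2\pi)^{-d}\int\varphi(\omega)e^{-\ii\omega^\top z}\,\dd\omega$ is continuous and decays faster than any power.
The generalized Fourier transform $F$ of a bounded continuous function $f$, and its total mass, are
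\begin{equation}\label{eq:def}
\langle F,\varphi\rangle=\int f(z)\,\hphi(z)\,\dd z,
\qquad
\|F\|=\sup\big\{|\langle F,\varphi\rangle|:\ \varphi\in C_c^\infty(\R^d),\ |\varphi|\le1\big\}.
\end{equation}
When $F$ is a measure, $\|F\|$ is its total variation.
We need not assume in advance that it is one: by the Riesz representation theorem, $\|F\|<\infty$ means exactly that $F$ is a finite complex measure.
For a finite complex measure $\lambda$, Fourier inversion says that
\begin{equation}\label{eq:inv}
F=\lambda\quad\Longleftrightarrow\quad f(x)=\int e^{\ii\omega^\top x}\lambda(\dd\omega)\quad\text{for all }x.
\end{equation}
A finite signed measure $\mu$ is the difference of its nonnegative Jordan parts $\frac12(|\mu|\pm\mu)$, whose masses add up to $\|\mu\|$.

\subsection{Related works}\label{sec:rel}

Bochner's theorem, on which \cite{liu} rests, states that a continuous stationary PD kernel is the inverse Fourier transform of a finite nonnegative measure.
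One standard proof damps the kernel, shows that the damped kernel has a nonnegative and integrable transform, inverts that transform, and removes the damping by L\'evy's continuity theorem; see \cite[Section XIX.2]{feller}.
Others use the Banach algebra $L^1$ \cite[Section 1.4.3]{rudin} or nonstandard analysis on finite cyclic groups \cite{tlas}.
The closest to ours is Katznelson's \cite[Sections I.7 and VI.2]{katz}.
It restricts the kernel to finer and finer lattices, obtains a measure on the circle for each lattice from Herglotz's theorem, and returns to the line through Riemann sums and a test-function criterion.
We borrow from this route the lattices and the nonnegative Fej\'er sums behind Herglotz's theorem, and we omit the intermediate measures.

Bounded non-stationary parts are covered by the theory of Schur multipliers, where the translation-invariant multipliers are identified with transforms of finite measures \cite{bennett,bf}.
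Truncated Toeplitz matrices are an established tool there \cite{nr}.
For unbounded measurable factorizations that hold almost everywhere, Shulman, Todorov and Turowska \cite[Theorems 3.6 and 7.8]{stt} prove a local criterion; see also \cite{steen}.
Proposition~\ref{prop:local} below is a pointwise version of their result.
In machine learning, Da Costa et al.\ \cite{dacosta} extend the criterion of \cite{liu} to non-Euclidean spaces.
Our description of the RKHSs follows the usual feature-map construction \cite[Theorem 4.21]{sc}.
What we offer is therefore a shorter route to results that are essentially known.

\section{Model}

We first state the theorem, and then consider decompositions whose parts are unbounded.

\subsection{The criterion for positive decomposition}\label{sec:main}

As in the form of Bochner's theorem used in \cite{liu}, we take $k$ to be bounded and continuous.
This is forced by the conclusion, because the kernels in \eqref{eq:parts} have both properties.

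\begin{theorem}\label{thm:main}
Let $k$ be a bounded continuous stationary kernel on $\R^d$ with generalized Fourier transform $\mu$.\\
(i) {\bf Existence}: $k=k_+-k_-$ for some bounded PD kernels $k_\pm$ if and only if $\|\mu\|<\infty$.
Every such decomposition satisfies
\begin{equation}\label{eq:bound}
\|\mu\|\le M:=\sup_{x}\,[k_+(x,x)+k_-(x,x)],
\end{equation}
and when $\|\mu\|<\infty$, equality is attained by real, continuous, stationary $k_\pm$.\\
(ii) {\bf Representation}: Let $\mu=\mu_+-\mu_-$ with any finite nonnegative measures $\mu_\pm$. Then
\begin{equation}\label{eq:parts}
k_\pm(x,y)=\int e^{\ii\omega^\top(x-y)}\mu_\pm(\dd\omega)
\end{equation}
is a positive decomposition of $k$, and the RKHSs of its parts are
\[
\HH_\pm=\big\{f\in C_b(\R^d):\ F=g\,\mu_\pm\text{ for some }g\in L^2(\mu_\pm)\big\},
\qquad \|f\|_{\HH_\pm}^2=\int|g|^2\,\dd\mu_\pm,
\]
with $F$ as in \eqref{eq:def}. If $\mu_\pm$ has a density $\mu_\pm(\omega)$, this reads
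\[
\HH_\pm=\Big\{f:\ \|f\|_{\HH_\pm}^2=\int\frac{|F(\omega)|^2}{\mu_\pm(\omega)}\,\dd\omega<\infty\Big\},
\]
where $0/0=0$ and $c/0=\infty$ for $c>0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\noindent{\bf Remark:} Three points relate this to earlier work.\\
\textit{(i)} Necessity is proved for all bounded parts, and sufficiency produces continuous stationary ones.
So the equivalence also holds if $k_\pm$ are required to be continuous and stationary, which is the statement established in \cite{liu}.\\
\textit{(ii)} Bochner's theorem is the case $k_-=0$.
There \eqref{eq:bound} and \eqref{eq:inv} give $\|\mu\|\le k(0)=\mu(\R^d)$, hence $\mu\ge0$.
For this reason we compare our argument with that of \cite{liu} together with a proof of Bochner's theorem.\\
\textit{(iii)} Several steps of the proofs in Section~\ref{sec:rel} disappear.
Positive definiteness is used only for finite sums and is never extended to integrals.
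No transform has to be shown integrable, and no limit measure is extracted by a selection or continuity theorem.
No limit is taken in $k_+$ or $k_-$ separately, which is why their regularity and stationarity are irrelevant.

\subsection{Unbounded parts}\label{sec:local}

If nothing at all is required of the PD kernels $k_\pm$, the condition becomes local.

\begin{proposition}\label{prop:local}
A continuous stationary kernel $k$ on $\R^d$ is a difference of two PD kernels if and only if, for every $\chi\in C_c^\infty(\R^d)$, the Fourier transform of $\chi k$ has finite total mass.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

If $k(z)$ has compact support, we may take $\chi=1$ on that support.
For such kernels the equivalence in Theorem~\ref{thm:main}(i) therefore holds with no restriction on $k_\pm$.

\section{Examples}\label{sec:ex}

The first example shows that Theorem~\ref{thm:main} needs bounded parts. The second applies Proposition~\ref{prop:local}.

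\medskip\noindent{\bf A decomposable kernel with infinite mass:}
Let $d=1$ and $k(z)=\cos(z^2)$.
By the Fresnel integral, $\mu$ has density $\cos(\omega^2/4-\pi/4)/(2\sqrt{\pi})$, so $\|\mu\|=\infty$.
Put $a_j(x)=(1-\ii)^jx^je^{\ii x^2}/\sqrt{j!}$ for $j\ge0$.
Then $\sum_j|a_j(x)|^2=e^{2x^2}<\infty$ and $\sum_ja_j(x)a_j(y)=e^{\ii(x-y)^2}$.
Taking real parts gives the positive decomposition
\[
k(x-y)=\sum_j\operatorname{Re}a_j(x)\operatorname{Re}a_j(y)-\sum_j\operatorname{Im}a_j(x)\operatorname{Im}a_j(y).
\]

\noindent{\bf Truncated polynomial kernels:}
Let $k(z)=(1-\|z\|_2^2/4)_+^p$, where $p\ge1$ is an integer and $t_+=\max\{t,0\}$.
Its transform is a constant multiple of $r^{-d/2-p}J_{d/2+p}(2r)$ with $r=\|\omega\|_2$ \cite[Chapter IV]{sw}.
Since $J_\alpha(t)=\sqrt{2/(\pi t)}\cos(t-\alpha\pi/2-\pi/4)+O(t^{-3/2})$, integration against $r^{d-1}\dd r$ shows that $\|\mu\|<\infty$ exactly when $d\le2p$, as noted in \cite[Section 4.2]{wang}.
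(The computation in \cite[Appendix C]{liu} omits the factor $r^{d-1}$.)
By Proposition~\ref{prop:local}, for $d>2p$ this kernel has no positive decomposition on all of $\R^d$, bounded or otherwise.

\section{Conclusion}

The finite-mass criterion follows from a trace bound on a grid and a Riemann sum, provided the two parts are subtracted before the limit is taken.
The argument gives the sharp constant, applies to all bounded decompositions, and contains Bochner's theorem.

\newpage
\appendix

There are two appendices.
\begin{itemize}
\item Appendix~\ref{app:main} is the complete proof of Theorem~\ref{thm:main}.
\item Appendix~\ref{app:local} proves the supplementary Proposition~\ref{prop:local}.
\end{itemize}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
\textit{Necessity.}
Let $k=k_+-k_-$ with bounded PD parts, and fix $\varphi\in C_c^\infty(\R^d)$ with $|\varphi|\le1$.
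Take an integer $n$ so large that $Q=[-\pi n,\pi n]^d$ contains the support of $\varphi$.
On the grid $\Lambda=\{\frac1n,\frac2n,\dots,\frac{n^2}{n}\}^d$, form
\[
p_\pm(\omega)=\frac{1}{(2\pi n)^d\,|\Lambda|}\sum_{x,y\in\Lambda}k_\pm(x,y)\,e^{-\ii\omega^\top(x-y)}.
\]
These functions are nonnegative by the definition of a PD kernel, and the terms with $x\ne y$ integrate to zero over $Q$. Hence
\begin{equation}\label{eq:trace}
\Big|\int\varphi\,(p_+-p_-)\Big|\le\int_Q(p_++p_-)=\frac1{|\Lambda|}\sum_{x\in\Lambda}[k_+(x,x)+k_-(x,x)]\le M.
\end{equation}
The left side involves only $k$.
A point $z\in\frac1n\Z^d$ equals $x-y$ for exactly $|\Lambda|\prod_j(1-|z_j|/n)_+$ pairs $x,y\in\Lambda$, so
\[
\int\varphi\,(p_+-p_-)=\frac1{n^d}\sum_{z\in\frac1n\Z^d}k(z)\,\hphi(z)\prod_{j=1}^d\Big(1-\frac{|z_j|}{n}\Big)_+
\ \xrightarrow[n\to\infty]{}\ \int k\,\hphi=\langle\mu,\varphi\rangle.
\]
This Riemann sum converges by dominated convergence, since $k\hphi$ is continuous and $O((1+\|z\|_2)^{-d-1})$, while the products lie in $[0,1]$ and tend to $1$ locally uniformly.
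Thus $|\langle\mu,\varphi\rangle|\le M$, which proves $\|\mu\|\le M$.

\medskip\noindent\textit{Sufficiency.}
Let $\mu=\mu_+-\mu_-$ with finite nonnegative $\mu_\pm$.
The kernels \eqref{eq:parts} are bounded, continuous and stationary, and their difference is $k$ by \eqref{eq:inv}.
They are PD because
\[
k_\pm(x,y)=\langle e_y,e_x\rangle_{L^2(\mu_\pm)},\qquad e_x(\omega):=e^{-\ii\omega^\top x}.
\]
If $\|\mu\|<\infty$, then $\mu$ is a finite measure that is real and even, as $k$ is, so we may take its Jordan parts for $\mu_\pm$.
These are even, so $k_\pm$ are real, and $M=\|\mu_+\|+\|\mu_-\|=\|\mu\|$.

\medskip\noindent\textit{Representation.}
For $g\in L^2(\mu_\pm)$ put $Tg(x)=\langle g,e_x\rangle_{L^2(\mu_\pm)}$.
By \eqref{eq:inv}, $Tg$ is the unique bounded continuous function whose transform is $g\mu_\pm$.
So $T$ is an isometric bijection from $L^2(\mu_\pm)$ onto $\HH_\pm$, which is therefore a Hilbert space.
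It contains $Te_y=k_\pm(\cdot,y)$, and $\langle Tg,Te_y\rangle_{\HH_\pm}=\langle g,e_y\rangle=Tg(y)$ is the reproducing property.
When $\mu_\pm$ has a density, substitute $g(\omega)=F(\omega)/\mu_\pm(\omega)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:local}}\label{app:local}

\begin{proof}
\textit{Necessity.}
Let $k=k_+-k_-$ and fix $\chi$.
Put $D(x)=k_+(x,x)+k_-(x,x)$, and let $U_m$ be the interior of the closure of $\{D\le m\}$.
By Baire's theorem the increasing union $U=\bigcup_mU_m$ is open and dense, so every $z\in\R^d$ is a difference of two points of $U$.
By compactness, a finite sum of bump functions then gives a nonnegative $h\in C_c^\infty(U)$ such that
\[
w(z):=\int h(y+z)h(y)\,\dd y>0\qquad\text{on }\operatorname{supp}\chi.
\]
Choose $m$ with $\operatorname{supp}h\subset U_m$.
For each $x\in\Lambda:=\frac1n\Z^d\cap\operatorname{supp}h$, pick $x^*$ within distance $1/n$ of $x$ with $D(x^*)\le m$.
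Applied to the positive semidefinite matrices $h(x)h(y)k_\pm(x^*,y^*)$, the argument for \eqref{eq:trace} gives
\[
\Big|\frac1{n^{2d}}\sum_{x,y\in\Lambda}h(x)h(y)\,k(x^*-y^*)\,\hphi(x-y)\Big|\le\frac m{n^d}\sum_{x\in\Lambda}h(x)^2
\]
for every $\varphi\in C_c^\infty(\R^d)$ with $|\varphi|\le1$ and all large $n$.
Since $k$ is uniformly continuous on compact sets, the limit $n\to\infty$ yields $|\int wk\,\hphi|\le m\int h^2$.
So the transform of $wk$ is a finite measure.
The function $\chi/w$, extended by zero, lies in $C_c^\infty(\R^d)$ and has an integrable transform.
The transform of $\chi k=(\chi/w)(wk)$ is the convolution of the two, and so has finite mass.

\medskip\noindent\textit{Sufficiency.}
Let $B_m=\{\|x\|_2<m\}$ and let $b_m$ be its indicator, so that $b_0=0$.
For $m\ge1$, apply Theorem~\ref{thm:main} to $\chi k$ with $\chi$ real, even and equal to $1$ on $B_{2m}$.
This gives real PD kernels $P_m,N_m$, bounded by some $C_m$, with $k=P_m-N_m$ on $B_m\times B_m$.
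Write $(u\otimes u)(x,y)=u(x)u(y)$. Telescoping gives
\[
k=\sum_{m\ge1}(b_m\otimes b_m-b_{m-1}\otimes b_{m-1})(P_m-N_m).
\]
Choose $\varepsilon_m>0$ with $\sum_m\varepsilon_m^2C_m<\infty$, and set
\[
u_m=\frac{\varepsilon_m(b_m+b_{m-1})}{2}+\frac{b_m-b_{m-1}}{2\varepsilon_m},
\qquad
v_m=\frac{\varepsilon_m(b_m+b_{m-1})}{2}-\frac{b_m-b_{m-1}}{2\varepsilon_m}.
\]
Then $u_m\otimes u_m-v_m\otimes v_m=b_m\otimes b_m-b_{m-1}\otimes b_{m-1}$, and therefore
\[
k=\sum_{m\ge1}\big[(u_m\otimes u_m)P_m+(v_m\otimes v_m)N_m\big]
-\sum_{m\ge1}\big[(u_m\otimes u_m)N_m+(v_m\otimes v_m)P_m\big].
\]
Every term is PD.
Both series converge pointwise, because $u_m(x)=v_m(x)=\varepsilon_m$ as soon as $x\in B_{m-1}$.
Their sums are the required PD kernels.
\end{proof}

\end{document}
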